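# Fundamental limits of non-smooth regularization for learning over multitask graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ networked agents that learn $M$-dimensional models from streaming data. The models differ in at most $s$ unknown places and may change over time. We determine, up to constant factors and on every connected graph, how much cooperation can reduce the mean-square error at a given speed of adaptation. Let $n=KM$. Without cooperation, the product of response time and steady-state error is of order $n$. The best convex regularizer reduces it to $M+\sqrt{sn}$. The best non-convex regularizer, among those with Lipschitz constant $O(\sqrt\mu)$ for step-size $\mu$, reduces it to $M+s^{2/3}n^{1/3}$. The best strategy of any kind reduces it to $M+s\log(en/s)$. In particular, one deviating agent rules out a linear speedup for all of these regularizers. We then give a decentralized strategy that attains the last rate. It uses a closed-form $\ell_0$-type proximal operator, sends $O(M)$ numbers per link and iteration, and does not need to know $s$. Its guarantee is non-asymptotic and holds for general strongly convex, time-varying costs.

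**Index Terms:** Multitask graph, personalized learning, non-convex regularization, proximal operator, tracking, lower bounds, minimax optimality.

## I. Introduction

When $K$ agents learn the same model from independent data streams, cooperation divides the error of each agent by $K$ without slowing adaptation [2]. Personalized learning tries to keep this gain when the models are only related [3]. In many applications, neighboring models agree in most entries and differ in a few whose locations are unknown.

The usual approach follows each stochastic gradient step with the proximal step of a sparsity-promoting co-regularizer [1], [4]. Zgheib, Calatroni, Antonini and Nassif [1] analyze it for convex co-regularizers of strength $\eta=O(\sqrt\mu)$. They prove a mean-square error of $O(\mu)$ relative to the regularized solution. Non-cooperative learning also has error $O(\mu)$, so the size of the benefit remains open. Their experiments show a benefit, and a larger one for reweighted penalties, which their analysis does not cover.

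In this work, we determine how large the benefit can be. Every strategy can lower its error by adapting more slowly, so we compare strategies at equal response time. Table 1 summarizes the answer.

| Strategy | Response time $\times$ error | Gain with one deviating agent ($s=M$) |
|---|---|---|
| No cooperation | $n$ | $1$ |
| Best convex regularizer | $M+\sqrt{sn}$ | $K^{1/2}$ |
| Best non-convex Lipschitz regularizer | $M+s^{2/3}n^{1/3}$ | $K^{2/3}$ |
| Best strategy (Sec. V) | $M+s\log(en/s)$ | $K/\log K$ |

*Table 1. Exact orders on any connected graph, with $n=KM$.*

The gaps arise because a regularized recursion uses one variable both to report an estimate and to accumulate evidence. Holding an entry close to its neighbors erases the evidence that it should leave them. The strategy of Sec. V separates these two roles.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. A vector is $s$-sparse if it has at most $s$ of them. The operator $\mathrm{col}\{\cdot\}$ stacks vectors, and $e_j$ is the $j$-th basis vector. The letters $c,C$ denote positive universal constants that may change from line to line. The constant $c_A$, and the constants implied by $\asymp$, depend only on the parameter $A$ in (3).

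## II. Problem formulation and regularized strategies

### A. Problem formulation

Consider a connected graph with $K\ge2$ agents, links $\mathcal E$ and neighborhoods $\mathcal N_k$. At time $i$, agent $k$ observes $x_{k,i}$. It has a risk $J_{k,i}(w_k)=\mathbb E\,Q_k(w_k;x_{k,i})$ on $\mathbb R^M$, whose minimizer $\theta_{k,i}$ is its task. We write $\theta_i=\mathrm{col}\{\theta_{k,i}\}\in\mathbb R^n$ and drop $i$ when the problem is time-invariant. The gradient noise is

$$\xi_{k,i}(w_k)=\nabla J_{k,i}(w_k)-\nabla Q_k(w_k;x_{k,i}).\tag{1}$$

The tasks with at most $s$ discrepancies form the set

$$\Theta_s=\Big\{\theta:\ \min_{v\in\mathbb R^n}\Big[\sum_{\{k,\ell\}\in\mathcal E}\|v_k-v_\ell\|_0+\|\theta-v\|_0\Big]\le s\Big\}.\tag{2}$$

It contains piecewise-constant tasks, as well as the sparse deviations from a common model simulated in [1]. Except in Theorem 5, $s$ is an integer with $1\le s\le n/2$.

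**Example 1** (Gaussian network). The data $x_{k,i}\sim\mathcal N(\theta_{k,i},\sigma^2I_M)$ are independent, and $Q_k(w_k;x)=\frac12\|w_k-x\|^2$.

Fix $A\ge1$ and start all recursions at zero. Suppose the tasks equal $\theta^-$ up to time $i_0$ and $\theta$ afterwards. A strategy with outputs $w_i\in\mathbb R^n$ has *response time* $N\ge1$ and *floor* $\varepsilon$ if

$$\limsup_{i_0\to\infty}\mathbb E\|w_{i_0+i}-\theta\|^2\le Ae^{-i/N}\|\theta-\theta^-\|^2+\varepsilon\tag{3}$$

for all $\theta^-,\theta\in\Theta_s$ and $i\ge1$. The *cost* of a family $\mathcal F$ of strategies on the Gaussian network is

$$\mathrm{cost}(\mathcal F)=\liminf_{N\to\infty}\ \inf\big\{N\varepsilon/\sigma^2:\ \text{some member of }\mathcal F\text{ satisfies (3)}\big\}.$$

The member may be tuned to $N$, $s$, $\sigma$ and the graph.

### B. Regularized strategies

A regularized strategy consists of a self-learning step and a social-learning step:

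$$\psi_{k,i}=w_{k,i-1}-\mu\nabla Q_k(w_{k,i-1};x_{k,i}),\qquad w_i=\mathcal T(\psi_i).\tag{4}$$

Given a regularizer $R:\mathbb R^n\to\mathbb R$, with its strength absorbed, we allow three measurable maps $w=\mathcal T(\psi)$.

- **(P)** Centralized proximal step: $w\in\arg\min_x\{R(x)+\|x-\psi\|^2/(2\mu)\}$.
- **(D)** Decentralized proximal step: $w_k\in\arg\min_{x_k}\{R(x_k,\psi_{-k})+\|x_k-\psi_k\|^2/(2\mu)\}$ for every $k$, with the other blocks held at $\psi$.
- **(G)** Gradient step: $w=\psi-\mu\nabla R(\psi)$, with a subgradient used where $R$ is not differentiable.

The algorithm of [1], with co-regularizers that act on differences, is (D) with

$$R(w)=\sum_{\{k,\ell\}\in\mathcal E}f_{k\ell}(w_k-w_\ell),\qquad f_{k\ell}=f_{\ell k}\ \text{even}.\tag{5}$$

We study two families, both with arbitrary $\mu\in(0,1]$.

The **convex family** $\mathcal C$ consists of (P) and (G) with any convex $R$, and of (D) with (5) and convex $f_{k\ell}$ of at most quadratic growth. The strength is unrestricted. This covers the $\ell_1$, elastic net, Laplacian and network lasso [5] penalties.

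The **Lipschitz family** $\mathcal R_L$ consists of (P), (D) and (G) with any $L\sqrt\mu$-Lipschitz $R$. This is the regime of [1, Thm. 1] with convexity removed. The regularizer may depend on $\mu$ in any way and need not be pairwise or separable. We set $\mathrm{cost}(\mathcal R)=\inf_L\mathrm{cost}(\mathcal R_L)$, so $L$ may be arbitrarily large compared with $n$.

### C. Related work and contributions

Mean-square analyses exist for particular sparsity penalties in adaptive filters and networks [4], [6]–[8]. They do not give limits that hold for all penalties, and the non-convex analysis in [7] assumes Gaussian iterates. Two known phenomena are close to our lower bounds. The posterior under a Laplace prior concentrates suboptimally around sparse vectors [9]. Stochastic proximal and projected gradient methods can also fail to identify structure that dual averaging finds [10], [11].

On the positive side, [12] uses a second recursion to detect clusters of agents with identical, fixed and separated tasks. The recent method of [13] obtains a linear speedup by letting the agents' differences adapt more slowly. The works [14], [15] treat sparse differences with batch data.

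Our contributions are as follows.

- First, we prove a non-asymptotic lower bound for all convex regularizers and general costs.
- Second, we prove a trade-off between speed and accuracy for all Lipschitz regularizers. This is the main technical result. We also construct regularizers that attain both lower bounds.
- Finally, we give a decentralized strategy with the minimax cost and no separation condition on the tasks.

The constructions use known ingredients: the log-sum penalty [16], depth-first orderings and tree wavelets [17], [18], and dyadic CART with its model selection argument [19], [20]. The idea of keeping an unregularized state appears in [10], [12].

## III. Network mean-square-error limits

The results for general costs use two assumptions.

**Assumption 1** (Individual costs). Each $J_{k,i}$ is twice differentiable, $0<\nu I\le\nabla^2J_{k,i}\le\delta I$, and the Hessian is $\gamma$-Lipschitz.

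**Assumption 2** (Gradient noise). The data are independent over $k$ and $i$. For every $w_k$,

$$\mathbb E\,\xi_{k,i}(w_k)=0,\qquad \mathbb E\|\xi_{k,i}(w_k)-\xi_{k,i}(\theta_{k,i})\|^2\le\beta^2\|w_k-\theta_{k,i}\|^2.$$

Moreover, $\mathrm{Cov}\,\xi_{k,i}(\theta_{k,i})\le\sigma^2I$ and $\mathbb E\|\xi_{k,i}(\theta_{k,i})\|^4\le\sigma_4^4$.

The least-squares and regularized logistic networks of [1] satisfy these conditions for independent data with bounded fourth moments. Example 1 has $\nu=\delta=1$ and $\beta=\gamma=0$.

**Theorem 1** (Cost of cooperation). *There is a universal $A_0$ such that, for $A\ge A_0$, every connected graph, and $1\le s\le n/2$,*

$$\mathrm{cost}(\mathcal C)\asymp M+\sqrt{sn},\qquad \mathrm{cost}(\mathcal R)\asymp M+s^{2/3}n^{1/3},$$

$$\mathrm{cost}(\text{all causal strategies})\asymp M+s\log(en/s).$$

*The last order is attained by a decentralized strategy that does not use $s$.*

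This section proves the lower bounds. Theorems 4 and 5 give the upper bounds.

### A. Convex regularizers

Write $\mathcal T(\psi)=\psi-\mu F(\psi)$ and $F_*=\sup_\psi\|F(\psi)\|$. We call $F$ the force of the social step.

**Theorem 2** (Limit of convex regularization). *For each $s$-sparse $\theta$, let a time-invariant problem with tasks $\theta$ be given. Suppose Assumptions 1 and 2 hold with constants independent of $\theta$, and $\sum_k\mathbb E\|\xi_{k,i}(w_k)\|^2\ge n\sigma_0^2$ for all $w$. Let $\mu\delta\le1$, and suppose that either*

*(a) $F$ is a monotone operator, or*

*(b) $\mathcal T$ is (D) with (5) and convex $f_{k\ell}$ of at most quadratic growth.*

*Then recursion (4) satisfies*

$$\varepsilon:=\sup_{\|\theta\|_0\le s}\limsup_{i\to\infty}\mathbb E\|w_i-\theta\|^2\ \ge\ \frac{\mu\sigma_0^2\sqrt{sn}}{\delta\,\big(10+16\mu\delta\sqrt{n/s}\big)}.\tag{6}$$

Case (a) includes (P) and (G) with convex $R$. It also includes every nonexpansive $\mathcal T$, such as compositions of convex proximal steps and doubly stochastic averaging.

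*Proof.* Assume $\varepsilon<\infty$. Let $\overline{\mathbb E}$ denote a fixed Banach limit, over $i$, of expectations. It is linear, positive and shift-invariant, and it is bounded by the upper limit. By the assumptions, $\overline{\mathbb E}\|\psi_i-\theta\|^2$ and $\overline{\mathbb E}\|F(\psi_i)\|^2$ are bounded uniformly in $\theta$. Averaging (4) gives $\overline{\mathbb E}F(\psi_i)=-\overline{\mathbb E}\,\mathrm{col}\{\nabla J_k(w_{k,i})\}$. Hence

$$\|\overline{\mathbb E}F(\psi_i)\|\le\delta\sqrt\varepsilon.\tag{7}$$

We claim that, for every $y\in\mathbb R^n$ and every $s$-sparse $u$,

$$F(y)^\top u\le4\delta\sqrt\varepsilon\,\|u\|.\tag{8}$$

To prove it, take $\theta=\Delta u$ and let $\Delta\to\infty$. In case (a),

$$0\le\overline{\mathbb E}\,(F(\psi_i)-F(y))^\top(\psi_i-y)=\Delta\,\big(\overline{\mathbb E}F(\psi_i)-F(y)\big)^\top u+O(1),$$

and (8) follows from (7).

In case (b), $F_k(\psi_i)=\sum_{\ell\in\mathcal N_k}g_{k\ell}$ with $g_{k\ell}\in\partial f_{k\ell}(w_{k,i}-\psi_{\ell,i})$. Write $w_{k,i}-\psi_{\ell,i}=\theta_k-\theta_\ell+r$, where $\overline{\mathbb E}\|r\|^2=O(1)$. Convexity gives

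$$g_{k\ell}^\top\theta_k\ge f_{k\ell}(\theta_k-\theta_\ell+r)-f_{k\ell}(r-\theta_\ell).\tag{9}$$

Let $\bar f_{k\ell}(x)=\lim_{\Delta\to\infty}f_{k\ell}(\Delta x)/\Delta\in[0,\infty]$ be the recession function.

Suppose first that $u$ has one nonzero entry, at agent $k$. The right side of (9) is then at least $2f_{k\ell}(\theta_k/2)-2f_{k\ell}(r)$. By (7) and quadratic growth, $\bar f_{k\ell}(u_k)$ is finite. Each $\bar f_{k\ell}$ is therefore a finite seminorm. Consequently $f_{k\ell}$ is Lipschitz, and all its subgradients satisfy $g^\top x\le\bar f_{k\ell}(x)$.

For a general $s$-sparse $u$, summing (9) and using (7) now gives

$$\sum_{\{k,\ell\}\in\mathcal E}\big[2\bar f_{k\ell}(u_k-u_\ell)-\bar f_{k\ell}(u_k)-\bar f_{k\ell}(u_\ell)\big]\le\delta\sqrt\varepsilon\,\|u\|.$$

Apply this after keeping each block $u_k$ independently with probability $1/4$ and zeroing it otherwise. The expected bracket is at least $(\frac38-\frac14)[\bar f_{k\ell}(u_k)+\bar f_{k\ell}(u_\ell)]$. The expected norm is at most $\|u\|/2$. Thus

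$$F(y)^\top u\le\sum_{\{k,\ell\}\in\mathcal E}\big[\bar f_{k\ell}(u_k)+\bar f_{k\ell}(u_\ell)\big]\le4\delta\sqrt\varepsilon\,\|u\|,$$

which is (8).

By (8), any $s$ entries of $F(y)$ have squared norm at most $16\delta^2\varepsilon$. Hence $F_*^2\le16\delta^2\varepsilon n/s$. Now take $\theta=0$. We have

$$\overline{\mathbb E}\|\psi_i\|^2\ge(1-\mu\delta)^2\,\overline{\mathbb E}\|w_i\|^2+\mu^2n\sigma_0^2,\qquad\|\psi_i\|\le\|w_i\|+\mu F_*.$$

These two relations hold for any $\mathcal T$ and yield

$$\mu n\sigma_0^2\le2\delta\varepsilon+2\sqrt\varepsilon\,F_*+\mu F_*^2.\tag{10}$$

Inserting the bound on $F_*$ proves (6). ∎

On the Gaussian network, a bounded force also limits the response time. For $\theta^-=0$ we have $\mathbb Ew_{i_0+i}-\theta=-(1-\mu)^i\theta+O(1)$, uniformly in $\theta$. Letting $\|\theta\|\to\infty$ in (3) gives $(1-\mu)^{2i}\le Ae^{-i/N}$ for all $i$. Since $N\ge1$, it follows that

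$$\mu N\ge1/4.\tag{11}$$

Together with (6), this gives $N\varepsilon\ge c\sigma^2\min\{\sqrt{sn},Ns\}$. Therefore $\mathrm{cost}(\mathcal C)\ge c\sqrt{sn}$.

### B. Non-convex regularizers

A non-convex penalty can pull strongly near agreement and weakly far from it, so (8) fails. The obstruction is now the time that an entry needs to escape from agreement.

Consider the Gaussian network. Measure iterates and tasks in units of $\alpha=\sigma\sqrt{\mu/2}$, and put $U_\mu(x)=(R(\alpha x)-R(0))/\alpha^2$. Recursion (4) becomes

$$Y_i=(1-\mu)X_{i-1}+\mu\theta+\sqrt{2\mu}\,g_i,\qquad X_i=Y_i-\mu b_\mu(Y_i).\tag{12}$$

Here the $g_i$ are independent standard Gaussian vectors, and the second step is (P), (D) or (G) for $U_\mu$. In $\mathcal R_L$, the functions $U_\mu$ are uniformly Lipschitz. The limit of (12) is the diffusion

$$dX_t=(\theta-X_t-\nabla U(X_t))\,dt+\sqrt2\,dW_t,\tag{13}$$

which is reversible for $\pi_\theta(dx)\propto e^{-\|x-\theta\|^2/2-U(x)}dx$. Such limits are classical for regular drifts [21]. Appendix A proves the version we need.

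**Lemma 1** (Small step-size limit). *Let $\mu\to0$ along a sequence on which the $U_\mu$ are uniformly Lipschitz and converge locally uniformly to $U$.*

*(i) Suppose the initial states converge in law and have bounded fourth moments. If $\mu i\to t$, then $X_i$ converges to $X_t$ in law and in second moments.*

*(ii) For each $\mu$, the chain converges in total variation to a stationary law. These laws have bounded fourth moments and converge weakly to $\pi_\theta$.*

**Theorem 3** (Trade-off between speed and accuracy). *Let $U:\mathbb R^n\to\mathbb R$ be any Lipschitz function, and let $\tau\ge1/4$. Suppose that, for every $s$-sparse $\theta$, the solution of (13) with $X_0\sim\pi_0$ satisfies*

$$\mathbb E_\theta\|X_t-\theta\|^2\le Ae^{-t/\tau}\|\theta\|^2+\rho\qquad\text{for all }t\ge0.\tag{14}$$

*Then $\rho\ge c_A\,s\,\big(n/(s\tau)\big)^{1/3}$.*

*Proof.* We compare a change in $s$ entries with the same change in only $s-1$ of them.

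*Step 1: Reductions.* Letting $t\to\infty$ gives $\int\|x-\theta\|^2d\pi_\theta\le\rho$. The mean $m(\theta)$ of $\pi_\theta$ thus satisfies $\|m(\theta)-\theta\|\le\sqrt\rho$. Since $\pi_\theta$ is an exponential family, $\partial m_j/\partial\theta_j=\mathrm{Var}_{\pi_\theta}(x_j)$. Hence $\sum_{j\le s}\partial m_j/\partial\theta_j\le\rho$. The average of this sum over $[-r,r]^s\times\{0\}$ tends to $s$ as $r\to\infty$. Therefore $\rho\ge s$.

Replace $\rho$ by $2\rho$, so that (14) holds with slack, and set

$$\Delta^2=32\rho/s\ge32,\qquad T=\tau\log(32A),\qquad\omega=132A\rho/n.$$

We will use (14) only for $t\le T$ and for the finitely many $s$-sparse $\theta\in\{0,\Delta\}^n$.

When $U$ is mollified, the gradients converge boundedly almost everywhere. The initial laws converge in total variation, and so do the path laws on $[0,T]$, by Girsanov's theorem. Fourth moments stay bounded. We may therefore assume that $U$ is smooth, with bounded derivatives of every positive order. The functions below and their derivatives then grow at most exponentially. The Gaussian tails of $\pi_\theta$ justify the integrations by parts.

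Choose an $s$-element set $S$ uniformly, and choose $j$ uniformly in $S$. Let

$$\theta=\Delta\sum_{l\in S}e_l,\qquad\theta'=\theta-\Delta e_j.$$

Brackets $\langle\cdot\rangle$ denote the average over $(S,j)$. By (14), $\mathbb E_\theta\|X_T-\theta\|^2\le s\Delta^2/16$. Markov's inequality gives

$$\big\langle\mathbb P_\theta(X_{T,j}\ge\Delta/2)\big\rangle\ge3/4.\tag{15}$$

*Step 2: Under $\theta'$, entry $j$ is small and dissipates little entropy.* By (14), $\mathbb E_{\theta'}\|X_t-\theta'\|^2\le33A\rho$.

Let $p_t$ be the law of $X_t$ under $\theta'$, and define

$$a_t=\frac{dp_t}{d\pi_{\theta'}},\qquad I_l(t)=\int\frac{(\partial_la_t)^2}{a_t}\,d\pi_{\theta'}.$$

Note that $a_0(x)\propto e^{-\theta'^\top x}$. The entropy dissipation identity [22] states that $\frac d{dt}\mathrm{KL}(p_t\|\pi_{\theta'})=-\sum_lI_l(t)$. It gives

$$\begin{aligned}\sum_{l=1}^n\int_0^TI_l\,dt&=\mathrm{KL}(\pi_0\|\pi_{\theta'})-\mathrm{KL}(p_T\|\pi_{\theta'})\\&=\theta'^\top\mathbb E_{\theta'}(X_T-X_0)-\mathrm{KL}(p_T\|\pi_0)\\&\le\sqrt{32\rho}\cdot2\sqrt{33A\rho}\le66A\rho.\end{aligned}$$

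Given $\theta'$, the index $j$ is uniform among at least $n/2$ zero entries of $\theta'$. Therefore

$$\big\langle\mathbb E_{\theta'}X_{t,j}^2\big\rangle\le\omega\quad(0\le t\le T),\qquad\Big\langle\int_0^TI_j\,dt\Big\rangle\le\omega.\tag{16}$$

*Step 3: These two quantities control escape under $\theta$.* Take smooth functions $f,\chi$ of $x_j$ alone, with values in $[0,1]$, such that:

- $f=1$ on $|x_j|\le1/\Delta$, $f=0$ on $|x_j|\ge2/\Delta$, and $|f'|\le2\Delta$;
- $\chi=0$ on $x_j\le\Delta/4$ and $\chi=1$ on $x_j\ge\Delta/2$.

Since $\Delta^2\ge32$, we have $f\chi=0$.

Let $\mathcal L$ and $\mathcal L'$ be the generators of (13) for $\theta$ and $\theta'$. Put $y_t(x)=\mathbb E_\theta[\chi(X_{T,j})\mid X_t=x]\in[0,1]$. Then $\partial_ty=-\mathcal Ly$, and reversibility gives $\partial_ta=\mathcal L'a$. The measure $d\tilde\pi=e^{\Delta x_j}d\pi_{\theta'}$ is proportional to $\pi_\theta$, so $\mathcal L$ is symmetric for it. Define

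$$\Phi(t)=\int a_t\,f^2\,y_t^2\,d\tilde\pi.$$

Integrating by parts,

$$\begin{aligned}\Phi'(t)&=-\int\nabla a^\top\nabla\big(f^2y^2e^{\Delta x_j}\big)\,d\pi_{\theta'}+2\int\nabla(af^2y)^\top\nabla y\,d\tilde\pi\\&=\int\Big[-(\Delta f^2+2ff')\,y^2\,\partial_ja+2af^2\|\nabla y\|^2+4aff'y\,\partial_jy\Big]d\tilde\pi.\end{aligned}$$

The terms in $\nabla a^\top\nabla y$ have cancelled, and no derivative of $U$ appears. Completing the square shows that the last two terms sum to at least $-2a(f')^2$.

On the support of $f$ we have $e^{\Delta x_j}\le e^2$. Also $|\Delta f^2+2ff'|\le5\Delta$ and $(f')^2\le4\Delta^4x_j^2$. By Cauchy–Schwarz, $\int|\partial_ja|\,d\pi_{\theta'}\le\sqrt{I_j}$. Thus

$$\Phi'(t)\ge-e^2\Big[5\Delta\sqrt{I_j(t)}+8\Delta^4\,\mathbb E_{\theta'}X_{t,j}^2\Big].\tag{17}$$

At the final time, $\Phi(T)=0$. At time zero, $a_0\,d\pi_{\theta'}=d\pi_0$. The inequalities of Jensen and Markov give

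$$\Phi(0)\ge e^{-1}\int_{|x_j|\le1/\Delta}y_0^2\,d\pi_0\ge e^{-1}\Big[\mathbb P_\theta(X_{T,j}\ge\Delta/2)^2-\Delta^2\,\mathbb EX_{0,j}^2\Big].$$

*Step 4: Conclusion.* Integrate (17), average over $(S,j)$, and use (15), (16) and Jensen's inequality:

$$\frac9{16}\le\Delta^2\omega+5e^3\Delta\sqrt{T\omega}+8e^3\Delta^4T\omega.$$

Since $\Delta\ge1$ and $\Delta^2T\ge1$, this forces $\Delta^4T\omega\ge c$. Substituting the definitions gives $\rho^3\tau\ge c_As^2n$. ∎

We now deduce the bound on $\mathrm{cost}(\mathcal R)$. Fix $L$, and take members of $\mathcal R_L$ with $N\to\infty$ and $N\varepsilon$ bounded.

We first show that $\mu\to0$. Suppose $\varepsilon\le\mu^2\sigma^2$, and compare the constant tasks $0$ and $\mu\sigma e_1$. In steady state, the two laws of $\psi_i$ are mixtures of Gaussians with covariance $\mu^2\sigma^2I$. Their centers are within $3\mu\sigma$ in root mean square, so their KL divergence is at most $9/2$. Since $w_i$ is a function of $\psi_i$, Le Cam's two-point bound gives $\varepsilon\ge c\mu^2\sigma^2$. This inequality therefore holds in all cases, and $\mu\to0$.

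Next, (10) with $F_*\le L\sqrt{K\mu}$ keeps $\varepsilon/\mu$ away from zero. Together with (11), this lets us pass to a subsequence on which

$$\mu N\to\tau\in[1/4,\infty),\qquad\varepsilon/\alpha^2\to\rho<\infty,\qquad U_\mu\to U.$$

The last limit uses the Arzelà–Ascoli theorem. By Lemma 1 and Fatou's lemma, (3) with $\theta^-=0$ implies (14). Theorem 3 gives

$$\lim N\varepsilon/\sigma^2=\tau\rho/2\ge c_A\tau^{2/3}s^{2/3}n^{1/3}.$$

The constant does not depend on $L$, so $\mathrm{cost}(\mathcal R)\ge c_As^{2/3}n^{1/3}$.

### C. Arbitrary strategies

We use two classical consequences of the Fano and Assouad lemmas; see [23], [24]. Given $i$ samples from $\mathcal N(\theta,\sigma^2I_n)$, every estimator has risk at least $c_0r^2$ at some point of a fixed finite subset of each of these sets:

- the $s$-sparse vectors with $\|\theta\|^2\le r^2=\sigma^2s\log(en/s)/i$;
- the vectors of a given $M$-dimensional subspace with $\|\theta\|^2\le r^2=\sigma^2M/i$.

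Here $c_0\in(0,1)$ is universal. With the consensus subspace, both sets lie in $\Theta_s$.

Take $\theta^-=0$, so that the data before the change carry no information about $\theta$. Choose $i=\lceil N\log(2A/c_0)\rceil$. Then (3) gives $\varepsilon\ge c_0r^2/2$ in both cases. Every causal strategy therefore satisfies

$$N\varepsilon\ge c_A\sigma^2\big(M+s\log(en/s)\big).$$

This also supplies the term $M$ for $\mathcal C$ and $\mathcal R$, and completes the lower bounds of Theorem 1.

## IV. Regularizers that attain the limits

### A. A dyadic hierarchy on the graph

Fix a spanning tree. Its depth-first walk has positions $1,\dots,2K-1$ and crosses each tree link twice. Place each agent at the position of its first visit, and leave the other positions empty. Let $B_0$ be the smallest power of two that is at least $2K$. The dyadic intervals of level $j$ are the consecutive blocks of length $2^j$ in $\{1,\dots,B_0\}$.

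For a dyadic interval $I$ and a feature $m$, call $(I,m)$ *active* for $\theta$ if the $m$-th entries of the agents placed in $I$ are not all equal. Two counts hold at each level $j$:

$$\#\{(I,m):I\text{ meets the walk}\}\le n_j:=4n/2^j,\qquad\#\{\text{pairs active for }\theta\in\Theta_s\}\le2s.\tag{18}$$

The first holds because $2^j\le4K$. For the second, take the minimizer $v$ in (2). An active pair contains either an entry where $\theta\ne v$ or a step of the walk across which feature $m$ of $v$ changes. Intervals of one level are disjoint, and each link is crossed at most twice.

### B. Optimal convex and non-convex regularizers

Each pair $(I,m)$ with agents in both halves of $I$ defines a Haar vector $h_{I,m}\in\mathbb R^n$. It is supported on feature $m$ in $I$, is constant on each half, sums to zero, and has unit norm. Together with the $M$ normalized consensus vectors, these form an orthonormal basis. The coefficient $h_{I,m}^\top\theta$ vanishes unless $(I,m)$ is active.

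For $\kappa\ge1$, define

$$\varphi_{1,\kappa}(x)=\kappa|x|,\qquad\varphi_{2,\kappa}(x)=\kappa|x|+2\log(1+\kappa^3|x|).$$

The second function adds to $\ell_1$ the log-sum penalty behind reweighted $\ell_1$ minimization [16]. The next lemma is proved in Appendix B.

**Lemma 2** (Scalar recursion). *Consider (12) in dimension one, with step (P) and $U_\mu=\varphi_{p,\kappa}$, where $p\in\{1,2\}$. If $\mu$ is small enough in terms of $\kappa$, then for all $x$, $\theta$ and $i$,*

$$\mathbb E[(X_i-\theta)^2\mid X_0=x]\le Ce^{-c\mu i}(x-\theta)^2+C\kappa^2.\tag{19}$$

*For $\theta=0$, moreover, $\lim_i\mathbb EX_i^2\le C\kappa^{-2p}$.*

**Theorem 4** (Optimal regularizers). *Let $\kappa_j=(n_j/s)^{1/(2p+2)}$ and*

$$R(w)=\alpha^2\sum_{j\ge1:\,n_j>s}\ \sum_{h_{I,m}\text{ of level }j}\varphi_{p,\kappa_j}\big(h_{I,m}^\top w/\alpha\big).$$

*On the Gaussian network and for small $\mu$, step (P) satisfies (3) with a universal $A$, with $N=C/\mu$, and with*

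$$\varepsilon\le C\mu\sigma^2\big(M+s\,(n/s)^{1/(p+1)}\big).$$

*Proof.* In the Haar basis, the recursion splits into scalar recursions (12). At most $M+2s$ coefficients are unpenalized, and they obey (19) with $\kappa=1$.

At a penalized level $j$, (18) shows that at most $4s$ coefficients are nonzero in $\theta^-$ or $\theta$. Apply (19) to each of them, first before the change and then after it. Each contributes $Ce^{-c\mu i}$ times its squared change, plus $C\alpha^2\kappa_j^2$. Every other coefficient has task zero throughout and contributes at most $C\alpha^2\kappa_j^{-2p}$. Level $j$ therefore adds at most

$$C\alpha^2\big(s\kappa_j^2+n_j\kappa_j^{-2p}\big)=2C\alpha^2s\,(n_j/s)^{1/(p+1)}$$

to the floor. These terms decrease geometrically in $j$. ∎

The case $p=1$ belongs to $\mathcal C$. The case $p=2$ belongs to $\mathcal R_L$ for some $L$ independent of $\mu$. This proves the first two upper bounds of Theorem 1.

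## V. A decentralized strategy with minimax cost

### A. Proximal operator of a hierarchical $\ell_0$-norm

Let $\mu\nu\le1$, and let $B$ be the largest power of two not exceeding $\min\{B_0,1/(\mu\nu)\}$. The dyadic intervals of length $B$ are called *cells*. At most $1+4K\mu\nu$ cells meet the walk. Let $\Omega(v)$ count the pairs $(I,m)$ with $|I|\le B$ that are active for $v$.

With $\lambda=32\mu\sigma^2/\nu$, the strategy is

$$z_{k,i}=z_{k,i-1}-\mu\nabla Q_k(z_{k,i-1};x_{k,i}),\qquad w_i\in\arg\min_v\big\{\|z_{i'}-v\|^2+\lambda\Omega(v)\big\}.\tag{20}$$

Time is divided into epochs of $2B$ iterations, and $i'$ is the start of the epoch preceding that of $i$. Thus $i-i'\le4B$. Unlike in (4), the output $w_i$ is never fed back.

The minimization separates over cells and features and has a closed form. Suppose the halves $I_1,I_2$ of $I$ contain $K_1,K_2$ agents, whose entries have means $\bar z_1,\bar z_2$. Set $G=0$ at level zero, and

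$$G(I)=\max\Big\{0,\ G(I_1)+G(I_2)+\frac{K_1K_2}{K_1+K_2}(\bar z_1-\bar z_2)^2-\lambda\Big\},$$

where the quadratic term is zero if a half is empty. By induction, $G(I)$ is the largest decrease of the objective obtainable by splitting within $I$. Starting from the cell, split every interval reached for which $G>0$. Each agent outputs the mean of its final interval.

The first position of each interval performs that interval's computation. At level $j$, the sums and the values of $G$ travel $2^{j-1}$ hops along disjoint parts of the walk. The upward pass takes fewer than $B$ iterations. The downward pass, which carries the decisions, does too. Hence (20) uses one exchange between neighbors per iteration, with at most $4M$ numbers per link.

### B. Tracking performance

Put $\varrho=1-\mu\nu/4$. The movement of the tasks enters through the discounted path length

$$\Lambda_0=\|z_0-\theta_0\|,\qquad\Lambda_i=\varrho\,\big(\Lambda_{i-1}+\|\theta_i-\theta_{i-1}\|\big).$$

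**Theorem 5** (Oracle inequality for tracking). *Let Assumptions 1 and 2 hold, with $\mu\delta\le1$ and $4\mu\beta^2\le\nu$. On every connected graph, for every deterministic task sequence and every $i\ge2B$, strategy (20) satisfies*

$$\mathbb E\|w_i-\theta_i\|^2\le C\Lambda_i^2+C\min_{1\le s\le n}\Big\{\mathrm{dist}^2(\theta_i,\Theta_s)+\frac{\mu\sigma^2}\nu\Big(M+s\log\frac{en}s\Big)\Big\}+C'n\mu^2.$$

*Here $C'$ depends only on the constants in the two assumptions.*

*Proof.* We split the error of $z_i$ into a sub-Gaussian part and a small remainder, and then analyze the proximal step.

*Step 1: Linearization.* As in the long-term model of [2], let $H_{k,i}=\nabla^2J_{k,i}(\theta_{k,i})$ and

$$\zeta_{k,i}=(I-\mu H_{k,i})\zeta_{k,i-1}+\mu\,\xi_{k,i}(\theta_{k,i}),\qquad\zeta_{k,0}=0.$$

These vectors are independent across agents, and each is a sum of independent centered terms. Summing geometric series gives

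$$\mathrm{Cov}\,\zeta_{k,i}\le v_0I,\qquad v_0:=\mu\sigma^2/\nu,\qquad\mathbb E\|\zeta_{k,i}\|^4\le3(\mu\sigma_4^2/\nu)^2.$$

Let $r_i=z_i-\theta_i-\zeta_i$ and $r'=r_{i-1}-(\theta_i-\theta_{i-1})$. For one agent, with $\zeta=\zeta_{i-1}$ and indices suppressed,

$$\begin{aligned}r_i={}&r'-\mu\big[\nabla J(\theta_i+\zeta+r')-\nabla J(\theta_i+\zeta)\big]\\&-\mu\big[\nabla J(\theta_i+\zeta)-H\zeta\big]+\mu\big[\xi(z_{i-1})-\xi(\theta_i)\big].\end{aligned}$$

The first line has norm at most $(1-\mu\nu)\|r'\|$. The next term has norm at most $\mu\gamma\|\zeta\|^2/2$. The last term is conditionally centered. Hence

$$\mathbb E\|r_i\|^2\le(1-\mu\nu+2\mu^2\beta^2)\,\mathbb E\|r'\|^2+\frac{\mu\gamma^2}{4\nu}\mathbb E\|\zeta\|^4+2\mu^2\beta^2\,\mathbb E\|\zeta\|^2.$$

Summing over agents gives $\mathbb E\|r_i\|^2\le\varrho^2\,\mathbb E\|r'\|^2+(1-\varrho^2)C'K\mu^2$. By induction and Minkowski's inequality,

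$$\big(\mathbb E\|r_i\|^2\big)^{1/2}\le\Lambda_i+\mu\sqrt{C'K}.\tag{21}$$

*Step 2: A sub-Gaussian part.* We use a theorem of Rio [25]; see also [26]. A sum of independent centered real variables $Z_l$, with total variance $v_0$, can be coupled with a variable $\Gamma\sim\mathcal N(0,v_0)$ so that

$$\mathbb E\Big(\sum_lZ_l-\Gamma\Big)^2\le\frac C{v_0}\sum_l\mathbb EZ_l^4.$$

Take one entry $\zeta$ of $\zeta_{k,i'}$. The fourth moments of its summands add up to at most $\mu^3\sigma_4^4/\nu$. Add an independent centered Gaussian $\Gamma'$ that raises the variance to $v_0$, split into enough pieces that their fourth moments are negligible. Couple $\zeta+\Gamma'$ with $\Gamma$, and set $g=\mathbb E[\Gamma\mid\zeta]$.

Then $\zeta-g=\mathbb E[\zeta+\Gamma'-\Gamma\mid\zeta]$, and Jensen's inequality gives

$$\mathbb E(\zeta-g)^2\le C'\mu^2,\qquad\mathbb Ee^{tg}\le e^{v_0t^2/2}\quad(t\in\mathbb R).$$

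Collect these variables into $g\in\mathbb R^n$. For each feature, its entries are independent across agents.

Since $\varrho^{4B}\ge1/4$, we have $\Lambda_{i'}+\|\theta_i-\theta_{i'}\|\le4\Lambda_i$. For any fixed $v\in\Theta_s$, (21) therefore gives

$$z_{i'}=v+g+d,\qquad\mathbb E\|d\|^2\le C\|\theta_i-v\|^2+C\Lambda_i^2+C'n\mu^2.\tag{22}$$

*Step 3: The proximal step.* Restrict all vectors to one cell and one feature. The active intervals of a vector form a rooted, possibly empty, subtree of the dyadic tree. There are at most $4^q$ such subtrees with $q$ nodes.

For a subtree $\mathcal Q$, let $\Pi_{\mathcal Q}$ project onto the vectors whose active intervals lie in $\mathcal Q$. Its rank is at most $|\mathcal Q|+1$. Gaussian integration of the moment generating function bound gives

$$\mathbb E\exp\big(\|\Pi_{\mathcal Q}g\|^2/(4v_0)\big)\le2^{(|\mathcal Q|+1)/2}.$$

Since $\lambda=32v_0$, Jensen's inequality yields

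$$\mathbb E\max_{\mathcal Q}\big\{4\|\Pi_{\mathcal Q}g\|^2-\lambda|\mathcal Q|\big\}\le16v_0\log\sum_{q\ge0}4^q\,2^{(q+1)/2}e^{-2q}\le\lambda.\tag{23}$$

Now let $\mathcal Q$ be the union of the active subtrees of $w_i$ and $v$. Optimality in (20) gives

$$\|w_i-v\|^2\le2\|w_i-v\|\big(\|\Pi_{\mathcal Q}g\|+\|d\|\big)+\lambda\Omega(v)-\lambda\Omega(w_i).$$

Because $|\mathcal Q|\le\Omega(v)+\Omega(w_i)$, it follows that

$$\tfrac12\|w_i-v\|^2\le4\|d\|^2+2\lambda\Omega(v)+4\|\Pi_{\mathcal Q}g\|^2-\lambda|\mathcal Q|.$$

Take expectations, use (23), and sum over cells and features:

$$\mathbb E\|w_i-v\|^2\le8\,\mathbb E\|d\|^2+4\lambda\Omega(v)+2\lambda M(1+4K\mu\nu).$$

By (18), $\Omega(v)\le\sum_{j\ge1}\min\{2s,n_j\}\le Cs\log(en/s)$. Combining this with (22) and the triangle inequality completes the proof. ∎

On the Gaussian network, Theorem 5 gives (3) with a universal $A$, with $N=2/\mu$, and with

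$$\varepsilon\le C\mu\sigma^2\big(M+s\log(en/s)\big)+O(\mu^2).$$

This completes the proof of Theorem 1.

## VI. Conclusion

We determined the benefit of cooperation for sparsely differing tasks at a fixed speed of adaptation. With one deviating agent, the best convex regularizer gains a factor of order $K^{1/2}$, and the best Lipschitz regularizer gains $K^{2/3}$. A decentralized strategy that keeps the proximal step outside the learning recursion gains $K/\log K$, which is optimal.

Three limitations remain. The non-convex lower bound is asymptotic in the step-size. It covers arbitrarily steep Lipschitz surrogates of $\ell_0$ on the scale $\sqrt\mu$, but not the discontinuous $\ell_0$ penalty or non-convex forces of larger order. The regularizers of Theorem 4 are not pairwise, and pairwise ones may do worse on some graphs. Finally, strategy (20) needs a fixed spanning tree and bounds on $\sigma$ and $\nu$.

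## Appendix A: Proof of Lemma 1

*The drift converges weakly to a gradient.* Let $L'$ bound the Lipschitz constants. Each agent's block of $b_\mu$ has norm at most $L'$.

For (G), $b_\mu=\nabla U_\mu$ almost everywhere. For (P), consider the envelope $\min_x\{U_\mu(x)+\|x-y\|^2/(2\mu)\}$. It is $L'$-Lipschitz and lies within $\mu L'^2/2$ of $U_\mu$. Its gradient equals $b_\mu(y)$ wherever it is differentiable. For (D), the same holds for block $k$, with the envelope taken in $x_k$ alone.

All these envelopes converge locally uniformly to $U$. Hence $b_\mu\to\nabla U$ in distributions and, being bounded, weak-$*$ in $L^\infty$.

The same conclusion holds for the reweighted $\ell_1$ step of [1] when its maximal force is $O(\sqrt\mu)$. That step agrees with (G) for the log-sum co-regularizer, except where two neighboring scaled entries are within $O(\mu)$. The lower bound of Sec. III-B therefore covers it as well.

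*Averaging.* Let $Z_i$ follow the recursion for $Y_i$ with $b_\mu=0$, the same noise, and $Z_1=Y_1$. Then $\|Y_i-Z_i\|\le b_*:=\sup_\mu\|b_\mu\|_\infty$, which gives the fourth-moment bounds. Over $t/\mu$ steps, the likelihood ratio of $Y$ with respect to $Z$ has second moment at most $e^{tb_*^2/2}$.

Let $c_\mu$ be uniformly bounded real functions that tend to zero weak-$*$. We claim that

$$\mu\sum_{i\le t/\mu}c_\mu(Y_i)\to0\quad\text{in probability}.\tag{24}$$

For $0<t_1<t_2$, the joint density of $(Z_{\lfloor t_1/\mu\rfloor},Z_{\lfloor t_2/\mu\rfloor})$ is a Gaussian mixture. It converges pointwise to a density, and hence in $L^1$. Also, $c_\mu(x)c_\mu(x')\to0$ weak-$*$ on the product space. Therefore

$$\mathbb E\,c_\mu(Z_{\lfloor t_1/\mu\rfloor})\,c_\mu(Z_{\lfloor t_2/\mu\rfloor})\to0.$$

Dominated convergence in $(t_1,t_2)$ proves (24) for $Z$, in mean square. The likelihood ratio bound transfers it to $Y$.

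*Identification of the limit.* The interpolated paths are tight, since the drift has linear growth and the noise converges to $\sqrt2W$. By the likelihood ratio bound, every limit point has a density at positive times.

By (24), we may replace $b_\mu$ by $\nabla U$ in the accumulated drift. Let $U^{(r)}$ be the mollification of $U$ at radius $r$. Apply (24) to $\|\nabla U-\nabla U^{(r_\mu)}\|$ for arbitrary $r_\mu\to0$. This shows that replacing $\nabla U$ by the continuous field $\nabla U^{(r)}$ causes an error that vanishes as $\mu\to0$ and then $r\to0$. The same replacement is valid for the limit process, because it has densities.

Every limit point thus solves (13). The solution is unique in law by Girsanov's theorem. Since $\|X_i-Y_i\|\le\mu b_*$ and fourth moments are bounded, (i) follows.

For (ii), the chain $Y$ has a Gaussian transition density bounded below on compact sets, and $\|y\|^2$ is a Lyapunov function. It therefore converges in total variation to a unique stationary law [27], and so does $X$. The comparison with $Z$ bounds the stationary fourth moments. By (i), every weak limit of these laws is invariant for (13), and so equals $\pi_\theta$. ∎

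## Appendix B: Proof of Lemma 2

*Stationary moments.* For $p=1$, $\int x^2e^{-\varphi}\,dx=4\kappa^{-3}$, while the normalizing constant of $\pi_0$ is at least $c/\kappa$. For $p=2$, the integral is at most $2\kappa^{-7}$, while the normalizing constant is at least $c\kappa^{-3}$. Lemma 1(ii) gives the second claim.

If the scaled force is bounded by $b_*$, then unrolling (12) gives

$$\mathbb E_x(X_i-\theta)^2\le3e^{-2\mu i}(x-\theta)^2+6+3b_*^2.\tag{25}$$

This proves (19) for $p=1$. Now let $p=2$. We first show that the diffusion (13) satisfies

$$\mathbb E_x(X_t-\theta)^2\le\frac{C(x-\theta)^2}{1+t}+C\kappa^2.\tag{26}$$

By symmetry, take $\theta\ge0$. Let $d(x)$ be the distance from $x$ to $[0,\theta]$. Outside this interval, the drift points inward and has size at least $d(x)$. Itô's formula gives

$$\mathbb E_xd(X_t)^2\le e^{-2t}(x-\theta)^2+1.\tag{27}$$

This proves (26) when $\theta\le8\kappa$. Assume from now on that $\theta>8\kappa$.

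*Escape from zero.* Let $V_1(x)=(x-\theta)^2/2+\kappa|x|$ and $b=\kappa^{-3}$. Then $V_1'\le-\theta/4$ on $(-\infty,\theta/2]$. Let $t_*$ be the first time that $X_t\ge\theta/2$. For $x<\theta/2$, the formula for mean hitting times gives

$$\mathbb E_xt_*=\int_x^{\theta/2}\!\!\int_{-\infty}^ye^{V_1(y)-V_1(z)}\frac{(b+|y|)^2}{(b+|z|)^2}\,dz\,dy.$$

The fraction is at most $2+2(y-z)^2/(b+|z|)^2$. Hence

$$\mathbb E_xt_*\le\frac{8(\theta-x)}\theta+2\cdot\frac2b\cdot\frac{128}{\theta^3}\le\frac{8(\theta-x)}\theta+1.$$

By Markov's inequality, $\theta^2\,\mathbb P_x(t_*>t)\le C(x-\theta)^2/(1+t)$. This is trivially true for $x\ge\theta/2$ as well.

*Return to zero.* One-dimensional diffusions preserve order, so $\mathbb P_y(X_t\le1)$ is nonincreasing in $y$. For $y\ge\theta/2$, stationarity of $\pi_\theta$ then gives

$$\mathbb P_y(X_t\le1)\le\frac{\pi_\theta((-\infty,1])}{\pi_\theta([\theta/2-1,\theta/2])}\le(1+\kappa^3\theta)^2e^{-\theta^2/16}\le\frac C{\theta^2}.$$

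Here we used $V_1(1)-V_1(\theta/2-1)\ge\theta^2/16$ and $\kappa\le\theta$. By the strong Markov property,

$$\theta^2\,\mathbb P_x(X_t\le1)\le\frac{C(x-\theta)^2}{1+t}+C.\tag{28}$$

*The remaining error.* Let $D(x)=\min\{(\theta-x)_+,\theta-1\}^2$. On $(1,\theta)$ we have $\varphi'\le3\kappa$, so

$$\mathcal LD\le2-2D+6\kappa\sqrt D\le-D+11\kappa^2.$$

The function $D$ is constant on each side of this interval, and its only kink, at $1$, is concave. The Itô–Tanaka formula gives

$$\mathbb E_xD(X_t)\le e^{-t}D(x)+\int_0^te^{-(t-u)}\big[\theta^2\,\mathbb P_x(X_u\le1)+11\kappa^2\big]du.$$

Since $|x-\theta|\le d(x)+\sqrt{D(x)}+1$, (27) and (28) prove (26).

*Back to discrete time.* Fix $T$. We claim that, for small $\mu$, the chain satisfies (26) for $t=\mu i\le T+1$, uniformly in $x$ and $\theta$. The constant is larger, but it is universal and independent of $T$.

If $|x-\theta|$ exceeds a threshold depending on $\kappa$ and $T$, the claim follows from (25) with $b_*=3\kappa^3$. Otherwise, suppose it fails along a sequence $\mu\to0$, and center the recursion at $\theta$. Along a subsequence, $x-\theta$ and $\mu i$ converge. The potentials $\varphi(\cdot+\theta)-\varphi(\theta)$ converge either to a translate of $\varphi$, up to a constant, or to $x\mapsto\pm\kappa x$. Lemma 1(i) then contradicts (26) in the first case. In the second, it contradicts the limit of (25) with $b_*=\kappa$.

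Finally, choose a universal $T$ for which the coefficient of $(x-\theta)^2$ at time $T$ is at most $1/2$. Iterating over blocks of $\lceil T/\mu\rceil$ steps proves (19). ∎
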